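# Common Latent Factors Between Two Short Panels: What Can Be Tested When Cross-Sectional Dependence Is Unknown?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Short panels can share a factor in two senses: two groups of assets can share its path, or two periods can share its loadings. We determine what remains testable with large $n$ and fixed $T$ when the cross-sectional error covariance matrix is unknown, constant over time up to scale, and restricted only through its eigenvalues. Common loadings turn out to be the exact obstruction to testing common paths. With Gaussian errors, a common path can be tested at the root-$n$ rate if and only if each group can replicate it by a portfolio orthogonal to the loadings that persist through all periods. If loadings never change, no valid test can guarantee local power above its level. If they break, hedged portfolios yield valid tests, including a rotation test with exact asymptotic size. Common loadings themselves can always be tested, by a $t$ statistic with finitely many degrees of freedom. For one common loading vector, this test is asymptotically maximin.

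**Keywords:** Approximate factor model, common factors, cross-sectional dependence, fixed $T$, structural break, self-normalization.

**JEL codes:** C12, C23, C38, C58.

## 1 Introduction

Fortin (2023) develops two tests for the number of factors common to two short panels. His statistic $\xi(k)$ tests whether two groups of assets share $k$ factor paths, and his statistic $\zeta(k)$ tests whether two periods share $k$ loading vectors. Both require a consistent estimator of an asymptotic covariance matrix, which in his application rests on cross-sectionally independent errors. The approximate factor model of Chamberlain and Rothschild (1983) only bounds the eigenvalues of the error covariance matrix. This matters for stocks and bonds, where securities are linked by issuer, industry and supply chain. It is therefore natural to ask which of the two hypotheses can be tested at all in an approximate factor model.

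Our main result is that the answer for paths depends on the truth about loadings. The sampling error of an estimated path is the idiosyncratic return of the portfolio that mimics it. Within one period, this return cannot be told apart from the factor. If the loadings change, however, the same portfolio can be made neutral to all factors of another period. Its return in that period is pure noise and provides a yardstick. Proposition 1 shows that this device exhausts the possibilities, for any number of periods: a common path is testable exactly when it can be replicated without exposure to permanent loadings.

For common loadings the answer is more favorable. Unknown dependence enters through one scalar, which a Student statistic eliminates, also with non-Gaussian errors under a rank condition (Proposition 5). A power bound over all valid tests is attained when one common loading vector is tested. In general the bound differs from the power of our test only in the degrees of freedom (Proposition 6).

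The closest work besides Fortin (2023) is that of Fortin, Gagliardini and Scaillet (2022, 2023) on the number of factors in one short panel. The first paper includes a scale-free eigenvalue ratio in the spirit of Onatski (2009), and the second allows dependence within known blocks. Andreou et al. (2019) test for common paths with large $T$. Also with large $T$, Liu and Zhang (2019) and Düker and Pipiras (2024) test for changes in loading spaces, the former by self-normalization. It is known that estimated factors absorb error variation along the loadings. Bai and Ng (2006) and Gonçalves and Perron (2020) deal with this using large $T$ and further structure, and our Proposition 2 is an elementary exact form of the same observation. To our knowledge, its converse and the resulting characterization are new, as are the fixed-$T$ Student test and its power bound. We borrow rotation tests from Langsrud (2005), exact tests with data-dependent weights from Läuter (1996), and the use of finitely many degrees of freedom in place of a consistent variance estimator from Ibragimov and Müller (2010).

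Section 2 sets out the model. Sections 3 and 4 treat common paths and common loadings. Section 5 returns to the stock and bond application, and Section 6 concludes. Proofs follow the references.

## 2 Framework

Two groups $j=1,2$ of $n$ assets are observed in periods $p=0,\dots,P$. Period $p$ has $T_p$ dates, $T:=\sum_pT_p$ is fixed, and $n\to\infty$. The $T_p\times n$ panels are

$$Y_{jp}=\Pi_{jp}+\sigma_{jp}\varepsilon_{jp},\qquad \Pi_{jp}=F_{jp}\beta_{jp}',$$

where $\sigma_{jp}>0$ and $\Pi_{jp}$ is nonrandom of rank $r_{jp}\ge1$. We assume $q_{jp}:=T_p-r_{jp}\ge1$. Stacking the periods gives $Y_j=\Pi_j+D_j\varepsilon_j$, where $D_j$ is block diagonal with blocks $\sigma_{jp}I_{T_p}$.

**Assumption 1** *Row $t$ of $[\varepsilon_1:\varepsilon_2]$ is $(Az_t)'$, where $A$ is nonrandom. All entries of $z_1,\dots,z_T$ are independent, with mean zero, variance one and uniformly bounded fourth moments. The diagonal blocks of $\Sigma:=AA'$ satisfy $Tr(\Sigma_{jj})=n+O(1)$, and the largest eigenvalue $\lambda$ of $\Sigma$ is $o(\sqrt n)$.*

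The trace condition is a normalization. No ordering, clustering or sparsity is imposed, and the two groups may be correlated. We put $\delta:=\sqrt{\lambda/n}$, so that $n^{-1/2}=O(\delta)$ and $\sqrt n\,\delta^2\to0$.

**Definition 1** *$\hat\sigma_{jp}^2$ is the average of the $q_{jp}$ smallest eigenvalues of $Y_{jp}Y_{jp}'/n$, and $\hat K_{jp}$ is the projector on the associated eigenvectors. The standardized second moment matrix is $\hat G_j:=\hat D_j^{-1}Y_jY_j'\hat D_j^{-1}/n$.*

We take all limiting ranks and dimensions as given. Each is determined by the multiplicity of an eigenvalue of a matrix estimated with error $O_p(\delta)=o_p(n^{-1/4})$. Counting eigenvalues with tolerance $n^{-1/4}$ therefore recovers it with probability approaching one. The same rule detects fixed alternatives, so our concern is size and local power.

Projectors are orthogonal, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $X^+$ is the pseudoinverse. The row space of $X$ is $\mathrm{row}(X):=\mathrm{col}(X')$.

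## 3 Common factor paths

**Assumption 2** *The errors are Gaussian, and the smallest eigenvalue of $\Sigma$ is bounded away from zero. Moreover*

$$\Pi_{jp}=(I+n^{-1/2}\Delta_{jp})\Phi_{jp}L_j',\qquad L_j'L_j=nI_{r_j},\qquad \Delta_{jp}=O(\sqrt\lambda).$$

*The $\sigma_{jp}$ and $\Phi_{jp}$ do not depend on $n$, and the stacked $T\times r_j$ matrix $\Phi_j$ has full column rank.*

The matrices $\Delta_{jp}$ move the factor paths and leave the loading spaces unchanged. We test commonality in period 0 and place no restriction on $\Delta_{jp}$ in the other periods beyond Assumption 2.

Let $\mathcal U_j:=\mathrm{col}(\Phi_{j0})$, and let $W$ be the projector on $\mathcal W:=\mathcal U_1\cap\mathcal U_2$, of dimension $k\ge1$. Let $K_{jp}$ be the projector on $\mathrm{col}(\Phi_{jp})^\perp$. Let $Q_p$ be the projector on $\mathrm{col}[\Phi_{1p}:\Phi_{2p}]^\perp$, of rank $d_p$. We assume $d_0\ge1$, since otherwise $k$ paths are common by construction.

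The null hypothesis $H_0(k)$ is that $\mathrm{col}(\Pi_{10})\cap\mathrm{col}(\Pi_{20})$ has dimension $k$. Local departures are measured by

$$M:=Q_0(\Delta_{10}-\Delta_{20})W.$$

For $w\in\mathcal W$, the vector $n^{-1/2}Mw$ is the gap between the two groups' versions of the path $w$, net of all factors. The $d_0k$ coordinates of $M$ correspond to the $d_0k$ chi-square terms in the limit of $\xi(k)$. We call a sequence of tests *valid* if $\limsup E\phi_n\le\alpha$ along every sequence satisfying $H_0(k)$ and Assumptions 1–2.

**Definition 2** *Let $S_j$ have $s_j$ orthonormal columns spanning $\bigcap_{p}\mathrm{row}(\Phi_{jp})$. The permanent loadings of group $j$ are $\mathrm{col}(L_jS_j)=\bigcap_p\mathrm{col}(\beta_{jp})$. Put*

$$\mathcal N_j:=\Phi_{j0}\ker(S_j'),\qquad \mathcal N:=\mathcal N_1\cap\mathcal N_2\subseteq\mathcal W .$$

*We write $N$ for the projector on $\mathcal N$ and $m$ for its rank.*

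Thus $\mathcal N_j$ contains the period-0 paths of portfolios orthogonal to the permanent loadings.

**Lemma 1** *(i) We have $\mathcal N_j=\sum_{p\ge1}\Phi_{j0}\ker(\Phi_{jp})=\{w\in\mathcal U_j:S_j'\Phi_{j0}^+w=0\}$. This space has dimension $r_{j0}-s_j$, and $m\ge k-s_1-s_2$. (ii) Under $H_0(k)$ we have $M\to0$.*

Fix a unit vector $w\in\mathcal W$ and a sequence $\Sigma$ with bounded $\lambda$. The power that a test guarantees against a gap of size $x$ is

$$g_w(x):=\inf_{\Delta:\ \|Mw\|\ge x}\ \liminf_{n\to\infty}E_{\Delta,\Sigma}\,\phi_n ,$$

where the infimum is over $\Delta$ not depending on $n$. The next proposition is our main result.

**Proposition 1** *Let Assumptions 1–2 hold.*

1. *If $w\notin\mathcal N$, every valid test has $g_w(x)\le\alpha$ for all $x$.*
2. *There is a valid test such that $g_w(x)\to1$ as $x\to\infty$ for every unit vector $w\in\mathcal N$.*

If there is only one period, or if either group has a constant loading space, then $\mathcal N=\{0\}$ and no path is testable. If neither group has permanent loadings, then $\mathcal N=\mathcal W$ and all are. The following subsections give stronger forms of the two parts.

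### 3.1 Departures that no test detects

**Proposition 2** *Let Assumptions 1–2 hold, and let $\Lambda$ be positive semi-definite with $\Lambda=(W-N)\Lambda$. There is a Gaussian distribution for $\Delta$, not depending on $n$, with the following properties.*

1. *$M$ is distributed as $Q_0Z\Lambda^{1/2}$, where $Z$ has independent $N(0,1)$ entries.*
2. *For every $n$ and $\Sigma$, the law of the data averaged over $\Delta$ equals their law under $\Delta=0$ and an error covariance $\Sigma^*$. The difference $\Sigma^*-\Sigma$ is positive semi-definite, and its trace does not depend on $n$.*

The identity in part 2 is exact for every $T$, so adding dates does not remove the problem. If $\Sigma$ could change freely between periods, the case $P=0$ could be applied to period 0 alone, and no path would be testable. Some stability of the dependence over time is therefore necessary.

### 3.2 A test based on hedged portfolios

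Suppose $m\ge1$, which forces $P\ge1$. Let $V_j:=D_j^{-1}\Phi_j\Phi_j'D_j^{-1}$, let $E_j$ be the projector on $\mathrm{col}(V_j)$, and put $\Gamma_j:=D_jE_j$. Write $\Gamma_{jp}$ for the $T_p\times T$ row blocks of $\Gamma_j$, and $R_{jp}$ for the projector on $\ker\Gamma_{jp}$. Define

$$H_j:=\sum_{p\ge1}\Gamma_{j0}R_{jp}\Gamma_{j0}',\qquad a_{jp}:=R_{jp}\Gamma_{j0}'H_j^+N,\qquad a_j:=\sum_{p\ge1}a_{jp}.$$

Since $\mathrm{col}(\Gamma_j)=\mathrm{col}(\Phi_j)$, Lemma 1 gives $\mathrm{col}(H_j)=\mathcal N_j$. Hence

$$\Gamma_{j0}a_j=N,\qquad \Gamma_{jp}a_{jp}=0\quad(p\ge1).\tag{1}$$

So $a_j$ replicates the paths in $\mathcal N$, and it splits into pieces each of which is neutral to the factors of one other period.

The estimators are as follows.

- $\hat\Gamma_j:=\hat D_j\hat E_j$, where $\hat E_j$ projects on the $r_j$ leading eigenvectors of $\hat G_j$.
- $\hat R_{jp}$ projects on the $T-r_{jp}$ last eigenvectors of $\hat\Gamma_{jp}'\hat\Gamma_{jp}$.
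- $\hat H_j$ is the plug-in estimator truncated to rank $r_{j0}-s_j$.
- $\hat N$ projects on the $m$ leading eigenvectors of $\hat H_1\hat H_1^++\hat H_2\hat H_2^+$, and $\hat a_{jp}$, $\hat a_j$ follow by substitution.
- $\hat Q_p$ projects on the $d_p$ leading eigenvectors of $\hat K_{1p}+\hat K_{2p}$.

**Definition 3** *The estimated gap and the hedged returns are*

$$X_0:=\sqrt n\,\hat Q_0(\hat\Gamma_{10}\hat a_1-\hat\Gamma_{20}\hat a_2),\qquad X_{jp}:=\sqrt n\,\frac{\hat\sigma_{j0}}{\hat\sigma_{jp}}\hat K_{jp}\hat\Gamma_{jp}\hat a_{jp}\quad(p\ge1).$$

**Proposition 3** *Let Assumptions 1–2 hold with $m\ge1$. Put $c_0:=\sqrt{d_0}+\sqrt{2\log(2/\alpha)}$ and $c_{jp}:=(e/q_{jp})^{1/2}(4P/\alpha)^{1/q_{jp}}$. The test that rejects when*

$$\|X_0\|>c_0\sum_{j=1}^2\sum_{p=1}^Pc_{jp}\|X_{jp}\|$$

*is valid. If $\|MN\|\ge x\sqrt\lambda$ for a fixed $x>0$, its power is at least $1-c/x^2-o(1)$, where $c$ depends only on $\alpha$, the $\Phi_j$ and the $D_j$.*

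### 3.3 Exact size with two periods

The preceding test covers every configuration but is conservative. When $P=1$ and $d_1\ge1$, the size can be made exact. Put $X_1:=\hat Q_1(X_{11}-X_{21})$. Express $X_0$ and $X_1$ in orthonormal bases of $\mathrm{col}(\hat Q_0)$ and $\mathrm{col}(\hat Q_1)$, and stack them into a matrix $X$ with $d_0+d_1$ rows. Let $O$ be a uniformly distributed orthogonal matrix, and let $(\cdot)_1$ select the last $d_1$ rows. Define the p-value

$$\hat p:=\Pr\big(\|(OX)_1\|\le\|(X)_1\|\ \big|\ X\big).$$

**Proposition 4** *Let Assumptions 1–2 hold with $P=1$ and $m,d_1\ge1$. Under $H_0(k)$, $\hat p$ converges in distribution to the uniform law on $[0,1]$. The test that rejects when $\hat p\le\alpha$ satisfies the power bound of Proposition 3, with a possibly different constant.*

For $m=1$, this test compares $(\|X_0\|^2/d_0)/(\|X_1\|^2/d_1)$ with the $F(d_0,d_1)$ distribution.

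## 4 Common factor loadings

We now take one group and two periods, drop the index $j$, and let $\Sigma$ denote that group's error covariance. Assumption 2 is not imposed. The null hypothesis is that $\mathrm{col}(\beta_0)\cap\mathrm{col}(\beta_1)$ has dimension $s\ge1$, that is, $\mathrm{rank}(\Pi)=r_0+r_1-s$. Put $\kappa^2:=\sqrt{Tr(\Sigma^2)}/n$.

**Assumption 3** *We have $D^{-1}\Pi\Pi'D^{-1}/n=V_n+\kappa^2\Theta_n$, with positive semi-definite matrices $V_n\to V$ and $\Theta_n\to\Theta$. Both $V_n$ and $V$ have rank $r_0+r_1-s$, and diagonal blocks of ranks $r_0$ and $r_1$.*

The null corresponds to $\Theta_n=0$. Local alternatives open angles of order $\kappa$ between the loading spaces, and $\kappa$ has order $n^{-1/4}$ when $\lambda$ is bounded. The scales $\sigma_p$ may depend on $n$.

Let $J$ be the projector on $\ker V$. Let $K$ be block diagonal, with blocks projecting on the kernels of the diagonal blocks of $V$. Then $K$ has rank $q:=q_0+q_1$, and $C:=J-K$ is a projector of rank $s$. We estimate $K$ by $\hat K:=\mathrm{diag}(\hat K_0,\hat K_1)$. We let $\hat C$ project on the $s$ last eigenvectors of the compression of $\hat G$ to $\ker\hat K$, and set $\hat J:=\hat K+\hat C$.

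Let $I_p$ be the $T\times T$ diagonal indicator of period $p$. We use one of two spaces $\mathcal D$ of diagonal matrices.

- **Version (a), Gaussian errors.** $\mathcal D$ is the span of $I_0$ and $I_1$.
- **Version (b), general errors.** $\mathcal D$ contains all diagonal matrices.

**Assumption 4** *The only $U\in\mathcal D$ with $KUJ=0$ is $U=0$. Moreover $\nu:=q(q+1)/2+qs-\dim\mathcal D\ge1$.*

Assumption 4 always holds in version (a). In version (b), its first part follows from the usual local identification condition of factor analysis, namely that $KUK=0$ implies $U=0$.

**Definition 4** *In the Euclidean space $\{\hat JB\hat J:B=B'\}$, regress $\hat R:=\hat J(\hat G-I)\hat J$ by least squares on $\{\hat CB\hat C+\hat JU\hat J:B=B',\ U\in\mathcal D\}$. The statistic $t(s)$ is the usual $t$ ratio of the coefficient $Tr(\hat CB\hat C)$, with $\nu$ residual degrees of freedom.*

Let $b$ be the element of the limiting regressor space that satisfies $\langle b,CBC+JUJ\rangle=Tr(CBC)$ for all $B$ and $U$. In version (a), with $\gamma_p:=Tr(CI_p)$,

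$$b=C-\sum_p\frac{\gamma_p}{q_p}KI_p,\qquad t(s)=\frac{\sqrt\nu\ Tr(\hat C\hat R)}{\big(s+\sum_p\hat\gamma_p^2/q_p\big)^{1/2}\big(\|\hat R\|^2-\|\hat C\hat R\hat C\|^2\big)^{1/2}}.\tag{2}$$

The second formula uses $Tr(\hat KI_p\hat R)=0$, which follows from the definition of $\hat\sigma_p$.

**Proposition 5** *Under Assumptions 1, 3 and 4, in either version, $t(s)$ converges in distribution to the noncentral Student law with $\nu$ degrees of freedom and noncentrality*

$$\mu=\frac{Tr(C\Theta)}{\sqrt2\,\|b\|}.$$

Rejecting above the $1-\alpha$ quantile of the central Student law thus gives exact asymptotic size. Write $\mathrm{pow}_\nu(\mu)$ for the limiting power. The next result bounds the power of every competitor, with $b$ as in (2).

**Proposition 6** *Fix $V$ and put $\nu^*:=(q+s)(q+s+1)/2-3$. Consider Gaussian sequences that satisfy Assumptions 1 and 3 with bounded $\lambda$. Suppose $\limsup E\phi_n\le\alpha$ along all such sequences with $\Theta_n=0$. Then for every $\mu,\eta>0$ there is such a sequence with noncentrality $\mu$ along which*

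$$\limsup E\phi_n\le \mathrm{pow}_{\nu^*}(\mu)+\eta .$$

In version (a) we have $\nu^*-\nu=s(s+1)/2-1$. For $s=1$ the bound is attained, so $t(1)$ is asymptotically maximin among all tests of asymptotic level $\alpha$.

## 5 Implications for the stock and bond application

We take the estimates of Fortin (2023) at face value and do not re-examine the data. Let stocks be group 1 and let 2019 be period 0, with $T_0=T_1=12$. He finds $r_{10}=7$, $r_{20}=6$ and five common paths in 2019. For 2020 he finds $r_{11}=5$, $r_{21}=10$ and four common paths. His loading tests give $s_1=0$ and $s_2=2$.

Then $d_0=4$ and $d_1=1$. The space $\mathcal N=\mathcal N_2\cap\mathcal W$ is the intersection of subspaces of dimensions 4 and 5 in the six-dimensional space $\mathcal U_2$, so $m$ is 3 or 4. Of the 20 restrictions behind the finding of five common factors, 12 or 16 can be tested under unknown dependence, and Proposition 4 applies to them. They are testable because of the break in loadings. The others are hidden by the two stable bond loadings.

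For common loadings, version (a) has $\nu=88$ for stocks at $s=1$ and $\nu=50$ for bonds at $s=2$. The 5% critical values are 1.66 and 1.68, against 1.645 for a known variance. Version (b) is unavailable for bonds at $s=2$, because $KUJ=0$ places only seven equations on the twelve diagonal entries for 2020.

## 6 Concluding remarks

Under unknown cross-sectional dependence, common loadings can be tested at little cost, while common paths can be tested exactly to the extent that loadings are not permanent. Our path tests assume Gaussian errors, and we do not claim that their power is optimal beyond the rate. The asymptotics keep all limiting dimensions fixed, so the path tests do not cover breaks that vanish with $n$. Finite-sample performance remains to be studied.

## Proof of Lemma 1

(i) Taking orthogonal complements gives $\ker S_j'=\sum_{p\ge0}\ker\Phi_{jp}$, which yields the first formula. Since $\mathrm{col}(S_j)\subseteq\mathrm{row}(\Phi_{jp})$,

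$$S_j'\Phi_{jp}^+\Phi_{jp}=S_j'\quad\text{for every }p.\tag{3}$$

This gives the second formula and shows that $S_j'\Phi_{j0}^+$ maps $\mathcal U_j$ onto $\mathbb R^{s_j}$. The statements on dimensions follow.

(ii) Put $u_j:=n^{-1/2}\Delta_{j0}=O(\delta)$, and let $W_n$ have $k$ orthonormal columns spanning the common paths. The columns of $(I+u_j)^{-1}W_n$ lie in $\mathcal U_j$. Hence $K_{j0}W_n=O(\delta)$ for both $j$, which implies $W_nW_n'=W+O(\delta)$. Also $Q_0W_n=Q_0u_jW_n+O(\delta^2)$ for both $j$. Subtracting gives $M=O(\sqrt n\,\delta^2)=o(1)$.

## Proof of Proposition 1

Part 2 follows from Proposition 3, because $\|Mw\|\le\|MN\|$ for unit $w\in\mathcal N$. For part 1, use Proposition 2 with $\Lambda=h^2(W-N)$. The sequence $\Sigma^*$ satisfies Assumptions 1–2. Validity and Fatou's lemma give

$$\alpha\ge\limsup_n\int E_{\Delta,\Sigma}\,\phi_n\,d\Pr(\Delta)\ge g_w(x)\Pr(\|Mw\|\ge x).$$

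Since $(W-N)w\ne0$ and $d_0\ge1$, the last probability tends to one as $h\to\infty$.

## Proof of Proposition 2

Let $\Upsilon$ stack $\sigma_{10}S_1'\Phi_{10}^+W$ above $-\sigma_{20}S_2'\Phi_{20}^+W$. By Lemma 1, $\ker\Upsilon=\mathcal N\oplus\mathcal W^\perp$, so $\Upsilon^+\Upsilon=W-N$. Thus $\Omega:=(\Upsilon^+)'\Lambda\Upsilon^+$ satisfies $\Upsilon'\Omega\Upsilon=\Lambda$.

Let $[\Xi_1:\Xi_2]$ be a $T\times(s_1+s_2)$ matrix with independent $N(0,\Omega)$ rows, independent of the errors. Set $\Delta_{jp}:=\sigma_{jp}\Xi_{jp}S_j'\Phi_{jp}^+$. Then $M=Q_0[\Xi_{10}:\Xi_{20}]\Upsilon$, which proves part 1. By (3),

$$Y_j=\Phi_jL_j'+D_j\big(\varepsilon_j+n^{-1/2}\Xi_jS_j'L_j'\big).$$

This is the model with $\Delta=0$ and $\Sigma^*=\Sigma+B\Omega B'$, where $B:=n^{-1/2}\mathrm{diag}(L_1S_1,L_2S_2)$ has orthonormal columns.

## Proof of Proposition 3

We start with two facts that also serve in Section 4. First, suppose $Q,\Gamma,a$ are bounded matrices with $Q\Gamma=0$ and $\Gamma a=0$, each estimated with error $O_p(\delta)$. Then

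$$\hat Q\hat\Gamma\hat a=\hat Q(\hat\Gamma-\Gamma)\hat a+(\hat Q-Q)\Gamma(\hat a-a)=Q(\hat\Gamma-\Gamma)a+O_p(\delta^2).\tag{4}$$

The second fact concerns a single group, whose index we omit.

**Lemma 2** *Let Assumption 1 hold and put $\bar\Pi:=D^{-1}\Pi$. Suppose $\bar\Pi\bar\Pi'/n=V+O(\delta)$. Here $V$ is bounded and positive semi-definite, may depend on $n$, and has diagonal blocks of ranks $r_p$ with nonzero eigenvalues bounded away from zero. Then $\hat K_p$ is within $O_p(\delta)$ of the kernel projector of block $p$, the matrix $B:=\hat D^{-1}D-I$ is $O_p(\delta)$, and*

$$\hat G-I=\frac{\bar\Pi\bar\Pi'+\varepsilon\bar\Pi'+\bar\Pi\varepsilon'+\varepsilon\varepsilon'-nI}{n}+2B+BV+VB+O_p(\delta^2)=V+O_p(\delta).\tag{5}$$

*Proof.* We have $E\|\varepsilon\bar\Pi'\|^2\le T\lambda\|\bar\Pi\|^2=O(n\lambda)$. The entries of $\varepsilon\varepsilon'-nI$ have mean $O(1)$ and variance $O(Tr\,\Sigma^2)=O(n\lambda)$. Hence $G:=D^{-1}YY'D^{-1}/n=V+I+O_p(\delta)$. The Weyl and Davis–Kahan inequalities give the rates for $B$ and $\hat K_p$. Expanding $\hat G=(I+B)G(I+B)$ gives (5). ∎

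**Step 1: expansion.** Every estimator in Section 3.2 is built from products, and from spectral truncations at a gap of the limiting matrix. Each therefore has error $O_p(\delta)$.

Omit $j$ and put $\Psi:=\hat G-I-V$. Since $\hat E$ commutes with $V+\Psi$, we have $(I-E)\hat E(V+\Psi)=(I-E)\Psi\hat E$. Also $(I-E)\hat E=O_p(\delta)$, and multiplying this matrix by its transpose gives $(I-E)\hat E(I-E)=O_p(\delta^2)$. Together these imply

$$(I-E)\hat E=(I-E)\Psi V^++O_p(\delta^2).$$

Let $\bar K$ be $K_p$ padded with zeros to a $T_p\times T$ matrix. Then $\bar KV=0$, and $\bar KB$ is a scalar multiple of $\bar K$. The terms of (5) involving $B$ or $nI$ therefore vanish from $\bar K\Psi V^+$. With $\Delta$ block diagonal, we also have $\bar K\bar\Pi\bar\Pi'/n=n^{-1/2}\bar K\Delta V+O(\delta^2)$ and $\bar K\bar\Pi\varepsilon'/n=O_p(\delta^2)$. Since $K_p(\hat\Gamma_p-\Gamma_p)=\hat\sigma_p\bar K\hat E$, we obtain

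$$\sqrt n\,K_{jp}(\hat\Gamma_{jp}-\Gamma_{jp})=K_{jp}\Delta_{jp}\Gamma_{jp}+\sigma_{jp}K_{jp}\varepsilon_{jp}Z_j+o_p(1),$$

where $Z_j:=n^{-1/2}(D_j^{-1}\Phi_jL_j'+\varepsilon_j)'V_j^+$.

Define the portfolios $\pi_{jp}:=\sigma_{j0}Z_ja_{jp}$, and let $\pi$ stack $\sum_p\pi_{1p}$ above $-\sum_p\pi_{2p}$. By (1), we can apply (4) to $\Gamma_{jp}$ and to $[\Gamma_{10}:-\Gamma_{20}]$. This gives

$$X_0=MN+X_0^\circ+o_p(1),\qquad X_{jp}=X_{jp}^\circ+o_p(1),\tag{6}$$

with $X_0^\circ:=Q_0[\varepsilon_{10}:\varepsilon_{20}]\pi$ and $X_{jp}^\circ:=K_{jp}\varepsilon_{jp}\pi_{jp}$.

**Step 2: conditional laws.** The matrix $Z_j$ depends on the errors only through $E_j\varepsilon_j$, and the rows of the errors are i.i.d. Gaussian. Hence $K_{jp}\varepsilon_{jp}$ is independent of $\pi_{jp}$, and the matrices $Q_p[\varepsilon_{1p}:\varepsilon_{2p}]$ are jointly independent of $\pi$.

In orthonormal coordinates, and given $\pi$, the matrix $X_0^\circ$ therefore has $d_0$ independent $N(0,\pi'\Sigma\pi)$ rows. Given $\pi_{jp}$, the matrix $X_{jp}^\circ$ has $q_{jp}$ independent $N(0,\pi_{jp}'\Sigma_{jj}\pi_{jp})$ rows.

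Put $\omega:=\|\Sigma^{1/2}\pi\|$ and $\omega_{jp}:=\|\Sigma_{jj}^{1/2}\pi_{jp}\|$. The triangle inequality gives $\omega\le\sum_{j,p}\omega_{jp}$. Moreover $Z_j'Z_j\to V_j^+(V_j+I)V_j^+$ in probability, and $E_ja_j\ne0$ by (1). By Assumption 2, $\omega$ is thus bounded away from zero with probability approaching one.

**Step 3: level.** Gaussian concentration gives $\Pr(\|X_0^\circ\|>(\sqrt{d_0}+y)\omega)\le e^{-y^2/2}$ for $y>0$.

Next write $q=q_{jp}$. When $\omega_{jp}>0$, the ratio $\|X_{jp}^\circ\|^2/\omega_{jp}^2$ is conditionally a convex combination of independent $\chi^2_q$ variables. Its Laplace transform at $\theta>0$ is therefore at most $(1+2\theta)^{-q/2}$. Markov's inequality with $\theta=1/(2v)$ bounds the probability that the ratio is below $vq$ by $(ev)^{q/2}$. Hence $\Pr(\omega_{jp}>c_{jp}\|X_{jp}^\circ\|)\le\alpha/(4P)$.

By a union bound, for small $\eta>0$,

$$\|X_0^\circ\|+\eta\omega\le c_0\omega\le c_0\sum_{j,p}c_{jp}\|X_{jp}^\circ\|$$

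outside an event of probability at most $\alpha_\eta$, where $\alpha_\eta$ does not depend on $n$ and tends to $\alpha$ as $\eta\to0$. Under $H_0(k)$, the margin $\eta\omega$ absorbs $MN=o(1)$ and the remainders in (6). This proves validity.

**Step 4: power.** Since $E\|Z_j\|^2$ converges to a constant depending only on $V_j$, the second moments of $X_0^\circ$ and $X_{jp}^\circ$ are at most a constant times $\lambda$. The power bound follows from (6) and Markov's inequality.

## Proof of Proposition 4

By (6) and $Q_1K_{j1}=Q_1$, we have $X_1=Q_1[\varepsilon_{11}:\varepsilon_{21}]\pi+o_p(1)$. The p-value does not depend on the choice of bases, so we take them within $O_p(\delta)$ of fixed bases. Under $H_0(k)$, Step 2 above gives $X=X^\circ+o_p(1)$, where given $\pi$ all $d_0+d_1$ rows of $X^\circ$ are independent $N(0,\pi'\Sigma\pi)$.

The matrices $\pi'\Sigma\pi/\omega^2$ lie in a compact set. Every subsequence therefore has a further subsequence along which $X/\omega$ converges in distribution to $X^*:=Z\Omega^{1/2}$. Here $Z$ is standard Gaussian and independent of a random $\Omega$ of trace one. The law of $X^*$ is invariant under left rotations, and almost surely $X^*X^{*\prime}$ is not a multiple of the identity.

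For a fixed $x$ with $xx'$ not a multiple of the identity, the function $O\mapsto\|(Ox)_1\|^2$ is analytic and nonconstant on each component of the orthogonal group. Its law has no atoms. The p-value is therefore continuous at $x$ and uniformly distributed over the orbit of $x$. It is also scale invariant, so the continuous mapping theorem gives the uniform limit.

For power, the largest squared singular value of $X$ is at least $\|X_0\|^2/d_0$. Hence $\hat p$ is at most the $\mathrm{Beta}(d_1/2,d_0/2)$ distribution function evaluated at $d_0\|X_1\|^2/\|X_0\|^2$. The test thus rejects whenever $\|X_0\|$ exceeds a fixed multiple of $\|X_1\|$, and Step 4 applies.

## Proof of Proposition 5

Assumption 1 gives $(1+o(1))n^{-1/2}\le\kappa^2=O(\delta)$, and hence $\delta=o(\kappa)$. Lemma 2 applies with $V_n$. Let $J_n\to J$ be the kernel projector of $V_n$, so that $\hat J-J_n=O_p(\delta)$. From $\|J_n\bar\Pi\|^2=O(n\kappa^2)$ we get $J_n\bar\Pi\varepsilon'/n=O_p(\kappa\delta)$. Then (4) and (5) yield

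$$\hat R=J_n\big(\kappa^2\Theta_n+\varepsilon\varepsilon'/n-I+2B\big)J_n+o_p(\kappa^2).$$

Adding $\hat JU\hat J$ to $\hat R$, with $U\in\mathcal D$, does not change the $t$ ratio. If $U=O_p(\delta)$, the added term is $J_nUJ_n+o_p(\kappa^2)$. We may therefore delete $2B$. In version (b) we may also replace the diagonal of $\varepsilon\varepsilon'/n-I$ by independent $N(0,2\kappa^4)$ variables.

After these changes, $(\varepsilon\varepsilon'/n-I)/\kappa^2$ converges in distribution to $\sqrt2Z$, where $Z$ is standard Gaussian in the Euclidean space of symmetric matrices. In version (a), diagonalize $\Sigma$ and apply Lyapunov's theorem, using $\lambda^2/Tr(\Sigma^2)\to0$.

In version (b), a linear combination of the off-diagonal entries of $\varepsilon\varepsilon'$ is a quadratic form $z'(c\otimes A'A)z$, with $c$ symmetric and zero on the diagonal. We use the following consequence of de Jong (1987, Theorem 5.2). A quadratic form with zero diagonal, in independent standardized variables with bounded fourth moments, is asymptotically normal after standardization if the ratio of its operator norm to its Frobenius norm tends to zero. Here the ratio is at most $\lambda/\sqrt{Tr(\Sigma^2)}\to0$. The entries above the diagonal are uncorrelated with variance $Tr(\Sigma^2)=n^2\kappa^4$, so the claim follows.

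Since $\Theta_n$ is positive semi-definite and does not raise the ranks of the diagonal blocks, $K\Theta=0$. The modified $\hat R/\kappa^2$ thus converges in distribution to $C\Theta C+\sqrt2JZJ$. By Assumption 4, this is a classical normal regression with linearly independent regressors and $\nu$ residual degrees of freedom. The $t$ ratio is scale invariant and almost surely continuous at the limit, jointly in the response and the regressors. The result follows.

## Proof of Proposition 6

Let $\Theta_0:=C+\sum_p(\gamma_p/q_p)CI_pC$, which is positive semi-definite. By (2), $\Theta_0=b+\sum_p(\gamma_p/q_p)JI_pJ$ and $Tr(\Theta_0)=\|b\|^2$. Hence $\Theta^*:=\sqrt2\mu\Theta_0/\|b\|$ has noncentrality $\mu$. We construct two priors, one with $\Theta=0$ and one with $\Theta=\Theta^*$, under which the effective number of assets is unknown.

**Step 1: the priors.** Fix $\ell,h>0$. Draw $\log\tau$ uniformly on $[0,\ell]$ and put $n_*:=\lfloor n/\tau^2\rfloor$. Given $\tau$, draw independently:

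- a uniform $n\times n_*$ matrix $O$ with orthonormal columns;
- $T\times n_*$ matrices $X$ and $\tilde X$ with i.i.d. $N(0,V)$ and $N(0,\Theta)$ columns;
- scalars $e_0,e_1$, a $T\times T$ matrix $\Xi$ and a $T\times n_*$ matrix $\tilde Z$, all standard Gaussian.

Put $\sigma_p:=\exp(he_p/\sqrt n)$, $X_+:=X+(\tau/\sqrt n)^{1/2}\tilde X$ and

$$Y:=(n/n_*)^{1/2}D\big(X_++hn^{-1/2}\Xi X+\tilde Z\big)O'.$$

Given everything except $\Xi$ and $\tilde Z$, this is our Gaussian model with

$$\bar\Pi=(n/n_*)^{1/2}X_+O',\qquad \Sigma=(n/n_*)\,O(I+h^2X'X/n)O'.$$

With probability approaching one, $\|X\|^2/n_*\le Tr(V)+1$. On this event $\lambda$ is bounded, $Tr(\Sigma)=n+O(1)$, and $\kappa^2=(1+o(1))\tau/\sqrt n$.

Let $P_X$ be the projector on the row space of $X$. Define $V_n:=X_+P_XX_+'/n_*$ and $\kappa^2\Theta_n:=(\tau/\sqrt n)\tilde X(I-P_X)\tilde X'/n_*$, whose sum is $\bar\Pi\bar\Pi'/n$. Then $V_n\to V$ and $\Theta_n\to\Theta$ in probability. Since $KX_+=0$ and $\mathrm{rank}(P_X)\le\mathrm{rank}(V)$, the rank conditions of Assumption 3 hold with probability approaching one.

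There are thus sets of parameters, with prior probability tending to one, from which every selected sequence satisfies the assumptions. It follows that the rejection probability under the null prior is at most $\alpha+o(1)$. It also follows that some sequence of alternatives has power at most the average power plus $o(1)$. It remains to bound the average power.

**Step 2: the limit experiment.** Under both priors the law of $Y$ is invariant under right rotations, so $YY'$ is sufficient. Given $(\tau,e_0,e_1,\Xi)$, the matrix $(n_*/n)YY'$ is Wishart with $n_*$ degrees of freedom and scale

$$D\big[(I+hn^{-1/2}\Xi)V(I+hn^{-1/2}\Xi)'+\tau n^{-1/2}\Theta+I\big]D.$$

In fixed dimension, a centered and standardized Wishart matrix converges in total variation to its Gaussian limit (see Bubeck et al. (2016) for a stronger result). Put $\Omega:=V+I$ and $U:=e_0I_0+e_1I_1$. By dominated convergence, $\sqrt n(\Omega^{-1/2}YY'\Omega^{-1/2}/n-I)$ converges in total variation to

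$$\tau(\Theta+\sqrt2Z)+h\xi,\qquad \xi:=\Omega^{-1/2}(\Xi V+V\Xi'+U\Omega+\Omega U)\Omega^{-1/2}.\tag{7}$$

Here $Z$ is a standard Gaussian symmetric matrix, and $\tau,Z,\xi$ are independent.

As $\Xi$ varies, $\Xi V+V\Xi'$ ranges over all symmetric $B$ with $JBJ=0$. Also $\Omega J=J$. Hence $\xi$ is a nondegenerate Gaussian element of $\mathcal T:=\{B=B':JBJ\in J\mathcal DJ\}$, with $\mathcal D$ as in version (a). The space $\mathcal T^\perp$ has dimension $\nu^*+1$, and the projection of $\Theta_0$ on it is $b$.

**Step 3: removing the nuisance parameters.** The component of (7) in $\mathcal T^\perp$ is $\sqrt2\tau y$. Here $y$ is Gaussian with identity covariance, and its mean is $0$ under the null prior and $\mu b/\|b\|$ under the other. The component in $\mathcal T$, divided by $h$, is $\xi$ plus an independent shift that vanishes as $h\to\infty$. Similarly, $\log(\tau\|y\|)$ is a uniform variable on $[0,\ell]$ plus an independent shift whose law does not depend on $\ell$.

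Given $\eta'>0$, choose first $\ell$ and then $h$ large. After a one-to-one transformation, (7) is then within $\eta'$ in total variation of the independent triple $(y/\|y\|,\log\tau,\xi)$ under each prior. Only the law of $y/\|y\|$ differs between the two priors, and its likelihood ratio is increasing in $\langle y,b\rangle/\|y\|$. By the Neyman–Pearson lemma, the most powerful test is the one-sided $t$ test with $\nu^*$ degrees of freedom.

The limiting average power of $\phi_n$ is therefore at most the power of that test at level $\alpha+\eta'$, plus $\eta'$. Taking $\eta'$ small completes the proof.
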